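# Sparse Output Layers Can Be Exponentially Narrower than Dense Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse sequence-to-sequence models replace the output softmax by α-entmax, so that implausible tokens receive probability zero. We determine how much this replacement can gain when the width of the output layer is limited. Fix α > 1, 0 < β < 1 and a small ε > 0. For every large vocabulary size $d$, we construct an α-entmax layer of width $O(\log d)$ and a distribution of contexts on which it outputs at most $d^\beta$ nonzero probabilities. On all but a vanishing fraction of these contexts, any softmax layer of width at most $d^{\beta-\varepsilon}$ has perplexity at least $d^{1-\varepsilon}$, whatever its weights and hidden states. Both exponents are optimal up to ε: uniform guessing has perplexity $d$, and width $2d^\beta$ suffices for an arbitrarily good fit. We also show that exact zeros are necessary for such a gap.

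## 1 Introduction

A neural decoder ends in an output layer, which maps a hidden vector linearly to one score per token and then normalizes the scores. The dimension of the hidden vector, called the **width**, is usually far smaller than the vocabulary. Peters et al. (2019) proposed normalizing with **α-entmax** instead of softmax. They argued that softmax wastes probability on implausible outputs, and they measured gains in morphological inflection and translation.

It is not clear that softmax is forced to waste anything. Applied to the same scores, it ranks the tokens in the same order as entmax, and with large weights it can make unwanted probabilities arbitrarily small. Can a somewhat wider softmax layer always match a sparse one? If not, how large can the gap be?

We show that the gap can be **essentially as large as the support size allows** (Table 1).

| output layer | width | perplexity |
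|---|---|---|
| α-entmax | $O(\log d)$ | at most $d^\beta$ (exact fit) |
| any softmax | at most $d^{\beta-\varepsilon}$ | at least $d^{1-\varepsilon}$ |
| a suitable softmax | at most $2d^\beta$ | arbitrarily close to the exact fit |

*Table 1: Perplexity on a typical context of our example, for large $d$.*

Our contributions are the following.

- We prove an **exponential separation in width** between entmax and softmax layers under the log loss, for every α > 1 (Theorem 1). The sparse layer has scores in $[-1,1]$, while the dense layer is unrestricted.
- On this example, a dense model below the width threshold with a tuned temperature **wastes nearly all of its mass** on impossible tokens when ε is small (Corollary 1). On long enough outputs, a dense decoder below the threshold is at total variation distance $1-o(1)$ from the target (Corollary 2).
- We show that **the gap is due to sparsity**. An entmax layer of width $O(\log d)$ that outputs no zeros beats the best context-independent distribution by at most a polylogarithmic factor in perplexity (Proposition 3).

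These are asymptotic worst-case results about a single softmax layer. They do not cover mixtures of softmaxes or truncation after training.

## 2 Background

**Notation.** For $v\in\mathbb R^d$, write $\langle v\rangle=\frac1d\sum_j v_j$. Products, powers and inequalities of vectors are entrywise, and $[a]_+=\max\{a,0\}$. The cross-entropy of $q$ against $p$ is $\sum_jp_j\log(1/q_j)$, and the perplexity is its exponential. Asymptotics are for $d\to\infty$, and $c,C$ denote positive constants independent of $d$.

**Output layers.** A layer of width $R$ consists of $W\in\mathbb R^{d\times R}$ and $b\in\mathbb R^d$. Its *outputs* are the distributions obtained by normalizing $Wh+b$ for $h\in\mathbb R^R$. Our lower bounds hold for all outputs of a layer at once, so the network that computes $h$ is irrelevant.

**Entmax.** Let $m=1/(\alpha-1)$. By Lemma 2 of Peters et al. (2019),
$$\alpha\text{-entmax}(z)=[z/m-\tau\mathbf 1]_+^m,$$
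where $\tau$ is the unique threshold that makes the entries sum to one. In particular, if $X\in\mathbb R^d$ has a positive entry, then
$$z=\frac{mX}{\big(\sum_j[X_j]_+^m\big)^{1/m}}\quad\Longrightarrow\quad \alpha\text{-entmax}(z)=\frac{[X]_+^m}{\sum_j[X_j]_+^m}.\tag{1}$$

## 3 Separating Sparse and Dense Outputs

### 3.1 The lower bound

**Theorem 1.** *Fix $\alpha>1$, $0<\beta<1$ and $0<\varepsilon<\min\{\beta,1-\beta\}$. For all large $d$ there are a matrix $V\in\mathbb R^{d\times r}$ with $r=O(\log d)$ and a distribution $\mu$ on $\mathbb R^r$ such that $p^h=\alpha\text{-entmax}(Vh)$ has the following properties.*

1. *Almost surely, $\|Vh\|_\infty\le1$ and $p^h$ has at most $d^\beta$ nonzero entries.*
2. *Fix any softmax layer of width $1\le R\le d^{\beta-\varepsilon}$. With probability $1-o(1)$ over $h\sim\mu$, every output $q$ of that layer and every set $E$ of tokens with $p^h(E)\le d^{-\varepsilon}/R$ satisfy*
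$$\sum_{j\notin E}p^h_j\log\frac1{q_j}\ \ge\ (1-\varepsilon)\log d.\tag{2}$$

*The $o(1)$ term is uniform over softmax layers.*

The case $E=\emptyset$ is the perplexity bound. General sets $E$ are needed for sequences.

### 3.2 Constructing the sparse layer

**Parameters.** Fix an integer $J\ge8m/\varepsilon$ and an even integer $t\ge16/\varepsilon$. For a small constant $\gamma>0$, put
$$L=d^\gamma,\qquad \delta=d^{-(1-\beta)/J}L^{-1},\qquad \eta=L^{-6m-4},\qquad \rho=\eta L^{-2J-3},$$
$$N=\big\lceil\log_2(\delta^{-J-2m}L^2)\big\rceil=\Theta(\log d).$$
We write $L^{O(1)}$ for a power of $L$ whose exponent depends only on $m$ and $J$. For large $d$, such a factor absorbs constants and powers of $N$. Choose $\gamma$ so small that $\delta\le\rho/2$ and each of the finitely many such factors below is at most $d^{\varepsilon/8}$. Note that
$$d\delta^J=d^\beta L^{-J},\qquad \delta^{-2m}\le d^{\varepsilon/4}L^{O(1)},\qquad 2^N\le d^{1-\beta+\varepsilon/4}L^{O(1)}.\tag{3}$$
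Let $\ell=\lfloor\kappa N\rfloor$, with $\kappa>0$ a constant so small that $\sum_{i\le\ell}\binom Ni\le L$. Finally, $n$ and $g$ are large constants, chosen in Lemma 1.

**Tokens and contexts.** Token $j$ has a unit vector $u_j\in\mathbb R^n$ and a codeword $c_j\in\{1,\dots,g\}^N$. A context consists of a standard Gaussian matrix $A\in\mathbb R^{J\times n}$ and an independent uniform matrix $B\in\{0,1\}^{N\times g}$. Define
$$x_j=Au_j,\qquad s_j=(B_{i,c_{j,i}})_{i=1}^N,\qquad y_j=\sum_i s_{j,i}.$$
For each $j$, the vector $x_j$ is standard Gaussian, $s_j$ is uniform on $\{0,1\}^N$, and the two are independent.

**Scores.** Set
$$X_j=1-\frac{\|x_j\|^2}{\delta^2}\Big(y_j-\ell-\frac12\Big),\qquad f_j=\delta^{-J}[X_j]_+^m.\tag{4}$$
The term $\|x_j\|^2$ is an inner product of a context vector and a token vector in dimension $n^2$. So is $y_j-\ell-\frac12$, in dimension $gN+1$. Hence $X=Vh_0$ for a fixed $V$ with $r=1+n^2(gN+1)=O(\log d)$ columns. Rescaling $h_0$ as in (1) gives a hidden vector $h$ with $p^h=f/(d\langle f\rangle)$.

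The support has two parts. The **core** consists of supported tokens with $y_j>\ell$, all of which have $\|x_j\|<\sqrt2\,\delta$. The **guards** are the tokens with $y_j\le\ell$, which are supported whatever $x_j$ is.

A softmax could locate the core using the logits $-\|x_j\|^2/\delta^2$, but it would then pay an enormous loss on the guards. The proof shows that no narrow layer can exempt the guards from such a penalty.

**Lemma 1.** *For suitable constants $n,g$, the tokens can be chosen so that:*

- *(a) each $u_j$ is at distance at least $1/L$ from the span of any $t-1$ others;*
- *(b) any two codewords agree in at most $\ell/t$ positions;*
- *(c) with probability $1-o(1)$ the context is **admissible**, meaning that $\|A\|\le N$, that $f$ has at most $d^\beta$ nonzero entries, and that*
$$N^{-2J}\le\langle f\rangle\le N,\qquad \langle f\,\mathbf 1[y\le\ell]\rangle\le L^{-1/2}.$$

The proof is in Appendix B. Fix such tokens, and let $\mu$ be the law of $h$ conditioned on admissibility. An event of probability $1-o(1)$ retains that property under the conditioning, so we compute probabilities without it.

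In an admissible context, (3) gives
$$|X_j|^m\le(2N^3/\delta^2)^m\le d^{\varepsilon/4}L^{O(1)},\qquad \sum_j[X_j]_+^m=d\delta^J\langle f\rangle\ge d^\beta/L^{O(1)}.$$
The scores in (1) are therefore $o(1)$. This proves part 1 of Theorem 1.

### 3.3 Spreading out the core

For $y\in\{0,\dots,N\}$, put $a_y=\max\{y-\ell-\frac12,\frac12\}$ and
$$\iota_y(x)=\delta^{-J}\big[1-a_y\|x\|^2/\delta^2\big]_+^m .$$
This function vanishes for $\|x\|\ge\sqrt2\,\delta$ and has integral at most $C$. Let $\theta_y$ have the same integral, be constant on the ball $\|x\|<\rho$, and vanish elsewhere.

Define vectors $\iota,\theta\in\mathbb R^d$ with entries $\iota_{y_j}(x_j)$ and $\theta_{y_j}(x_j)$. Then $f\ge\iota$, with equality outside the guards. Every entry of $\theta$ is at most $C\rho^{-J}$. Every entry of $\iota$ or $\theta$ has expectation at most $C$, since the Gaussian density is bounded.

The next result says that $f$ dominates the much flatter vector $\theta$ plus a positive constant, up to an error that is nearly orthogonal to any fixed subspace whose projection has a small diagonal.

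**Proposition 1.** *There is a vector $\Psi\in\mathbb R^d$, depending only on the context, such that:*

- *(a) $f\ge\theta+3\eta\mathbf 1+\Psi$ in every context;*
- *(b) for every fixed orthogonal projection $\Pi$ with diagonal entries at most $3Ld^{\beta-\varepsilon-1}$, we have $\|\Pi\Psi\|_\infty\le2\eta$ with probability at least $1-2/d$.*

*Moreover, $\langle\iota\rangle\le\langle\theta\rangle+6\eta$ with probability at least $1-1/d$.*

We prove this in Appendix C. The constant $3\eta$ is present even on tokens outside the support, which is what lets us handle unbounded logits.

### 3.4 Proof of the lower bound

*Proof of Theorem 1, part 2.* Let $U$ be the span of $\mathbf 1$, $b$ and the columns of $W$, so $\dim U\le3R$. For every output $q$, the vector $Z=-\log q$ is nonnegative and lies in $U$.

Apply the reweighting lemma of Cohen et al. (Lemma 2, Appendix A) with $\lambda=3RL/d$. It gives $w\in[0,1]^d$ with at most $d/L$ entries different from 1, such that the orthogonal projection $\Pi$ onto $\{wv:v\in U\}$ has diagonal entries at most $\lambda$. Neither $w$ nor $\Pi$ depends on the context.

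We have $\mathbb E\langle\theta(1-w)\rangle\le C/L$. By Markov's inequality, Lemma 1 and Proposition 1, with probability $1-o(1)$ the context is admissible and
$$\|\Pi\Psi\|_\infty\le2\eta,\qquad \langle\iota\rangle\le\langle\theta\rangle+6\eta,\qquad \langle\theta(1-w)\rangle\le L^{-1/2}.\tag{5}$$
Fix such a context, an output $q$, and a set $E$ as in the theorem. Put $Y=wZ$, so that $0\le Y\le Z$ and $\Pi Y=Y$.

**Replacing $f$ by $\theta$.** Since $\Pi$ is symmetric and $Y\ge0$,
$$|\langle\Psi Y\rangle|=|\langle(\Pi\Psi)Y\rangle|\le2\eta\langle Y\rangle.$$
Proposition 1(a) then gives
$$\langle fY\rangle\ge\langle\theta Y\rangle+\eta\langle Y\rangle.\tag{6}$$

**Removing $E$.** We have $|\Pi_{ij}|\le\sqrt{\Pi_{ii}\Pi_{jj}}\le\lambda$, so $Y_j=(\Pi Y)_j\le3RL\langle Y\rangle$. Hence
$$\langle f\mathbf 1_EY\rangle\le\langle f\rangle\,p^h(E)\cdot3RL\langle Y\rangle\le3NLd^{-\varepsilon}\langle Y\rangle\le\eta\langle Y\rangle.$$
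Subtracting this from (6) and using $Z\ge Y$ yields
$$\langle f\rangle\sum_{j\notin E}p^h_jZ_j\ \ge\ \langle\theta wZ\rangle.\tag{7}$$

**Bounding the right side.** By admissibility and (5),
$$\langle f\rangle\le\langle\iota\rangle+L^{-1/2}\le\langle\theta w\rangle+2L^{-1/2}+6\eta.$$
As $\langle f\rangle\ge N^{-2J}$, it follows that $\langle\theta w\rangle\ge(1-o(1))\langle f\rangle$. The probability vector $\nu=\theta w/(d\langle\theta w\rangle)$ therefore has entries at most $C\rho^{-J}N^{2J}/d\le d^{\varepsilon/8-1}$. Gibbs' inequality gives
$$\sum_j\nu_jZ_j\ge\sum_j\nu_j\log(1/\nu_j)\ge(1-\varepsilon/8)\log d.$$
Thus $\langle\theta wZ\rangle\ge(1-o(1))(1-\varepsilon/8)\langle f\rangle\log d$. Together with (7), this proves (2) for large $d$. ∎

## 4 Consequences and Limits

### 4.1 Wasted probability mass

Consider a dense model that assigns logits $z(h)$ to context $h$, with $\mathbb E\|z(h)\|_\infty<\infty$. Call it *tuned* if multiplying all logits by a common positive factor cannot lower its expected cross-entropy. Every local minimum over $(W,b)$ is tuned, since the loss is convex in that factor.

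**Corollary 1.** *In the setting of Theorem 1, the predictions $q^h$ of any tuned softmax model of width at most $d^{\beta-\varepsilon}$ satisfy*
$$\mathbb E\,q^h(\operatorname{supp}p^h)\le\frac{\varepsilon}{1-\beta}+o(1).$$

*Proof.* Differentiating in the common factor gives $\mathbb E[(q^h-p^h)^\top z(h)]=0$. Hence the expected entropy of $q^h$ equals the expected cross-entropy, which is at least $(1-\varepsilon-o(1))\log d$. A distribution with mass $\pi$ on a set of at most $d^\beta$ tokens has entropy at most $\log2+(1-\pi(1-\beta))\log d$. Take expectations and compare. ∎

By contrast, the expected entmax loss is convex in the scores, and its gradient is the prediction minus $p^h$ (Peters et al., 2019). Our sparse layer therefore minimizes that loss, and it puts no mass outside the support.

### 4.2 Whole sequences

Let the sparse decoder receive $h$ as its source and emit $T$ independent tokens from $p^h$. A dense decoder may compute its hidden state from the source and the prefix in any way, but uses the same output layer at every step.

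**Corollary 2.** *In the setting of Theorem 1, fix a dense decoder of width $1\le R\le d^{\beta-\varepsilon}$. With probability $1-o(1)$ over $h$, the two distributions on length-$T$ outputs have total variation distance at least*
$$1-\exp\big(-Td^{-\varepsilon}/(8R)\big).$$
*In particular, the distance is $1-o(1)$ for $T\ge d^\beta\log d$.*

*Proof.* Take $h$ for which (2) holds, and write $p=p^h$. Given an output $q$, let $E=\{j:q_j<p_j/4\}$. The left side of (2) is then at most $\log4+\beta\log d<(1-\varepsilon)\log d$. So we must have $p(E)>d^{-\varepsilon}/R$, and
$$\sum_j\sqrt{p_jq_j}=1-\tfrac12\sum_j(\sqrt{p_j}-\sqrt{q_j})^2\le1-\frac{d^{-\varepsilon}}{8R}.$$
This holds after every prefix. Summing out tokens from last to first, the sequence distributions satisfy $\sum\sqrt{PQ}\le(1-d^{-\varepsilon}/(8R))^T$. Their distance is $1-\sum\min\{P,Q\}\ge1-\sum\sqrt{PQ}$. ∎

### 4.3 Optimality and the role of zeros

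Uniform guessing has perplexity $d$, so the perplexity exponent in Theorem 1 cannot exceed 1. The width exponent cannot exceed β either. This follows from the classical argument that cyclic polytopes are neighborly (compare Zucchet et al., 2026).

**Proposition 2.** *There is a softmax layer of width $2k$ whose outputs approximate every distribution with at most $k$ nonzero entries arbitrarily well in KL divergence.*

*Proof.* Give token $j$ the row $(j,j^2,\dots,j^{2k})$. Let $p$ have support $S$, and let $Q$ be a polynomial of degree less than $k$ that interpolates $\log p_j$ on $S$. The logits $Q(j)-K\prod_{i\in S}(j-i)^2$ are realizable up to an additive constant. Their softmax tends to $p$ as $K\to\infty$. ∎

One might suspect that the gap comes from using a power in place of an exponential. The power alone gives very little.

**Proposition 3.** *For every α-entmax layer of width $r$ with α > 1, there is a distribution $q$ such that all full-support outputs $p$ satisfy $p\le(r+2)^{\max\{1,m\}}q$. In particular, $\mathrm{KL}(p\|q)\le\max\{1,m\}\log(r+2)$.*

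*Proof.* Assume that full-support outputs exist. For these, the vectors $p^{1/m}=(Wh+b)/m-\tau\mathbf 1$ span a space of dimension $D\le r+2$. From the compact closure of this set of vectors, choose $v_1,\dots,v_D$ spanning a parallelepiped of maximum volume. Each $v_i$ is nonnegative, and $v_i^m$ is a distribution. By Cramer's rule, every $p^{1/m}$ is a combination of the $v_i$ with coefficients in $[-1,1]$. Hence
$$p\le\Big(\sum_iv_i\Big)^m\le D^{\max\{1,m\}}\cdot\frac1D\sum_iv_i^m.\qquad∎$$

**Scope.** The guards carry only $o(1)$ of the probability, so Theorem 1 depends on how the log loss treats rare tokens. In per-token total variation we obtain only a bound of order $d^{-\varepsilon}/R$, which is why Corollary 2 needs long outputs.

The theorem also does not explain the gains measured by Peters et al. Their 1.5-entmax German-to-English model has width 500 and about 16 nonzero probabilities per step, and at that support size Proposition 2 applies.

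## 5 Related Work

**Sparse outputs.** Sparsemax is due to Martins and Astudillo (2016), and the associated family of losses to Blondel et al. (2019). Peters et al. (2019) brought them to sequence-to-sequence models. Corollary 1 gives a setting in which their concern about wasted mass holds in an extreme form.

**The softmax bottleneck.** Yang et al. (2018) observed that a softmax layer produces log-probability matrices of low rank, which obstructs exact representation. Kanai et al. (2018) and Ganea et al. (2019) showed that a pointwise nonlinearity can raise this rank. The latter work is the closest to ours. It also lower-bounds the squared error of log-probabilities and expresses the best cross-entropy, for fixed embeddings, as a constrained maximum entropy. Godey et al. (2024) relate the loss of a narrow layer to the spectrum of an unconstrained one.

Zucchet et al. (2026) show that representing all uniform distributions on $k$-sets takes softmax width exactly $2k$. In Theorem 1, width close to $k$ is needed even to do substantially better than guessing, for a family generated by one layer of logarithmic width. To our knowledge, no earlier result separates softmax from entmax exponentially in cross-entropy.

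**Proof techniques.** A certificate that is positive everywhere, used to control unbounded low-rank matrices, is modeled on the smooth dual objects of Razborov and Sherstov (2010), who build on Forster (2002). Our codewords form a design in the sense of Nisan and Wigderson (1994). Bounding an $\ell_1$ error through $\|\Pi\Psi\|_\infty$ follows Cohen and Peng (2015). The identity between entropy and cross-entropy at the best temperature appears in Braverman et al. (2020). Proposition 3 uses a barycentric spanner (Awerbuch and Kleinberg, 2008).

## 6 Conclusion and Future Work

For supports of size $k=d^\beta$, an entmax layer of logarithmic width can force softmax layers to choose between width nearly $k$ and perplexity nearly $d$. Width $2k$ always suffices, and without exact zeros the gap collapses.

Two questions remain open. Can the sparse layer have constant width? Does an exponential separation hold at constant per-token total variation distance?

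## References

- B. Awerbuch and R. Kleinberg. 2008. Online linear optimization and adaptive routing. *JCSS*.
- M. Blondel, A. Martins, and V. Niculae. 2019. Learning classifiers with Fenchel-Young losses. *AISTATS*.
- M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, and Y. Zhang. 2020. Calibration, entropy rates, and memory in language models. *ICML*.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. 2015. Uniform sampling for matrix approximation. *ITCS*. arXiv:1408.5099.
- M. Cohen and R. Peng. 2015. $\ell_p$ row sampling by Lewis weights. *STOC*.
- J. Forster. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*.
- O. Ganea, S. Gelly, G. Bécigneul, and A. Severyn. 2019. Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. *ICML*.
- N. Godey, É. de la Clergerie, and B. Sagot. 2024. Why do small language models underperform? arXiv:2404.07647.
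- S. Kanai, Y. Fujiwara, Y. Yamanaka, and S. Adachi. 2018. Sigsoftmax: Reanalysis of the softmax bottleneck. *NeurIPS*.
- A. Martins and R. Astudillo. 2016. From softmax to sparsemax. *ICML*.
- N. Nisan and A. Wigderson. 1994. Hardness vs randomness. *JCSS*.
- B. Peters, V. Niculae, and A. Martins. 2019. Sparse sequence-to-sequence models. *ACL*.
- A. Razborov and A. Sherstov. 2010. The sign-rank of AC⁰. *SIAM J. Comput.*
- Z. Yang, Z. Dai, R. Salakhutdinov, and W. Cohen. 2018. Breaking the softmax bottleneck. *ICLR*.
- N. Zucchet, H. D. Lee, and S. Linderman. 2026. Language models suffer from a curse of ambiguity. arXiv:2608.15448.

# Supplementary Material

## A Background

### A.1 Reweighting a subspace

**Lemma 2** (Cohen et al., 2015, Lemma 1). *For every subspace $U\subseteq\mathbb R^d$ and every $\lambda>0$, there is $w\in[0,1]^d$ with at most $(\dim U)/\lambda$ entries different from 1, such that the orthogonal projection onto $\{wv:v\in U\}$ has all diagonal entries at most $\lambda$.*

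### A.2 Limited independence

The following is a standard moment calculation, in the form we need.

**Lemma 3.** *Let $t$ be even, $K\ge1$, $1\le M\le d$ and $0<\lambda\le1/M$. Let $\xi\in[-M,M]^d$ be random. Suppose that for every $j$ and every set $S$ of fewer than $t$ other indices,*
$$\mathbb E\big[|\xi_j|\,\big|\,\xi_S\big]\le K,\qquad \big|\mathbb E[\xi_j\mid\xi_S]\big|\le d^{-2t}.$$
*Let $\Pi$ be a fixed orthogonal projection with diagonal entries at most $\lambda$. Then, with probability at least $1-1/d$,*
$$\|\Pi\xi\|_\infty\le2t\,d^{2/t}\sqrt{K\lambda M}.$$

*Proof.* A row $v$ of $\Pi$ satisfies $\sum_jv_j^2\le\lambda$ and $|v_j|\le\lambda$. So $\sum_j|v_j|^a\le\lambda^{a-1}$ for $a\ge2$. Expand $\mathbb E(v^\top\xi)^t$ into $d^t$ terms.

A term in which some index occurs exactly once has absolute value at most $\lambda^tM^{t-1}d^{-2t}$, by conditioning on the other indices. These terms total at most $\lambda^t\le(K\lambda M)^{t/2}$.

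Group the remaining terms by the partition of the $t$ positions into blocks of equal indices. Suppose the block sizes are $a_1,a_2,\dots\ge2$. For distinct $j_i$, successive conditioning gives $\mathbb E\prod_i|\xi_{j_i}|^{a_i}\le\prod_iKM^{a_i-1}$. The partition therefore contributes at most
$$\prod_iK(\lambda M)^{a_i-1}\le(K\lambda M)^{t/2}.$$
There are at most $t^t$ partitions, so $\mathbb E(v^\top\xi)^t\le(2t)^t(K\lambda M)^{t/2}$. By Markov's inequality, each row violates the claimed bound with probability at most $d^{-2}$. A union bound finishes the proof. ∎

## B Choosing the tokens

**Proof of Lemma 1.** Draw all $u_j$ and $c_j$ uniformly and independently.

*Part (a).* A uniform unit vector is within $1/L$ of a fixed $(t-1)$-dimensional subspace with probability $O(L^{-(n-t+1)})$. There are at most $d^t$ cases. So (a) holds with probability $1-o(1)$ if $n>t+t/\gamma$. We also take $n\ge J+2$.

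*Part (b).* Two codewords agree in more than $\ell/t$ positions with probability at most $2^Ng^{-\ell/t}$. Both $N$ and $\ell$ are $\Theta(\log d)$, so this is $o(d^{-2})$ for a large constant $g$.

*Part (c), upper bounds.* The matrix $A$ has constant size, so $\|A\|\le N$ with probability $1-o(1)$. A supported token has $\|x_j\|<\sqrt2\,\delta$ or $y_j\le\ell$. The expected support size is thus at most
$$d(C\delta^J+L2^{-N})=O(d^\beta L^{-J}).$$
Since $X_j\le1+N\|x_j\|^2/\delta^2$ and $x_j$ is independent of $y_j$,
$$\mathbb E\langle f\,\mathbf 1[y\le\ell]\rangle\le L2^{-N}\cdot CN^m\delta^{-J-2m}\le CN^m/L.$$
Adding $\mathbb E\langle\iota\rangle\le C$ gives $\mathbb E\langle f\rangle=O(1)$. Markov's inequality now gives the three remaining upper bounds with probability $1-o(1)$.

*Part (c), lower bound.* Fix $A$ with $\|A\|\le N$. Let $P$ project onto a $J$-dimensional space containing the rows of $A$, so that $\|x_j\|\le N\|Pu_j\|$. The density of $Pu_j$ is bounded below near the origin. So the independent events $\|x_j\|\le\delta/\sqrt{2N}$ each have probability at least $c\,\delta^JN^{-3J/2}$.

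By (3), the expected number of these events tends to infinity. By Chebyshev's inequality, at least half the expected number occur with probability $1-o(1)$. Each gives $f_j\ge2^{-m}\delta^{-J}$, so $\langle f\rangle\ge cN^{-3J/2}\ge N^{-2J}$.

Admissibility thus fails with probability $o(1)$ over the joint draw of tokens and context. By Markov's inequality, some choice of tokens satisfies (a), (b) and (c) together. ∎

## C Constructing the error vector

**Proof of Proposition 1.** We take $\Psi=\xi+4\eta\zeta$, where $\xi$ spreads out the core and $\zeta$ spreads out the guards. Both will satisfy the hypotheses of Lemma 3 with
$$M=2^{N+1}L,\qquad K=L^{J+3}.$$
Let $\chi(x)=\mathbf 1[\|x\|<L^{-3}]$.

**The core term.** Fix a real Schwartz function $G$ on $\mathbb R^J$ whose Fourier transform equals 1 on the unit ball. Put $G_L(x)=L^{2J}G(L^2x)$, and define
$$\psi_y=\iota_y-\theta_y-4\eta\chi,\qquad e_y=\psi_y*G_L,\qquad \xi_j=(\psi_{y_j}-e_{y_j})(x_j).$$
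The function $\iota_y-\theta_y$ has integral zero, has $L^1$ norm at most $C$, and is supported in the ball of radius $\rho$. Its convolution with $G_L$ is therefore bounded by
$$C\rho\|\nabla G_L\|_\infty\le C\rho L^{2J+2}=C\eta/L.$$
Also $|\chi*G_L|\le CL^{-3J}L^{2J}=o(1)$. Hence, for large $d$,
$$\|e_y\|_\infty\le\eta.\tag{8}$$

The function $\psi_y-e_y$ is bounded by $C\delta^{-J}\le M$ and has $L^1$ norm at most $C$. Its Fourier transform is bounded by $C$ and vanishes for $\|\omega\|\le L^2$.

Fix $B$, and condition on $x_i$ for fewer than $t$ indices $i\ne j$. By Lemma 1(a), $x_j$ is then Gaussian with covariance $\sigma^2I$ for some $\sigma\ge1/L$. Its density is at most $L^J$, so the conditional mean of $|\xi_j|$ is at most $CL^J\le K$. By Fourier inversion of the Gaussian density, the conditional mean of $\xi_j$ has absolute value at most
$$C\int_{\|\omega\|>L^2}e^{-\|\omega\|^2/(2L^2)}\,d\omega\le CL^Je^{-L^2/4}\le d^{-2t}.$$
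So $\xi$ satisfies the hypotheses of Lemma 3 for every fixed $B$.

**The guard term.** Write a polynomial of degree at most $\ell$ on $\{0,1\}^N$ as $P(s)=\sum_{|I|\le\ell}P_I\prod_{i\in I}s_i$. For uniform $s$ we have $\mathbb EP=\sum_I2^{-|I|}P_I$. Möbius inversion gives $P_I=\sum_{Q\subseteq I}(-1)^{|I\setminus Q|}P(\mathbf 1_Q)$. Therefore the function
$$\varphi(\mathbf 1_Q)=2^N\sum_{I\supseteq Q,\ |I|\le\ell}(-1)^{|I\setminus Q|}2^{-|I|}$$
satisfies
$$\mathbb E[\varphi P]=\mathbb EP\quad\text{whenever }\deg P\le\ell.\tag{9}$$
It is supported on the at most $L$ strings of weight at most $\ell$, and $|\varphi|\le2^NL$. Define
$$\zeta_j=(\varphi(s_j)-1)(1-\chi(x_j)),$$
so that $|\zeta_j|\le M$.

Fix $A$, and condition on $s_i$ for fewer than $t$ indices $i\ne j$. By Lemma 1(b), this fixes at most $\ell$ bits of $s_j$ and leaves the rest uniform. The indicator of the resulting subcube has degree at most $\ell$, so by (9) the conditional mean of $\zeta_j$ is zero.

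Since $2^\ell\le L$, the conditional mean of $|\zeta_j|$ is at most
$$1+L\cdot2^{\ell-N}\cdot2^NL\le1+L^3\le K.$$
So $\zeta$ satisfies the hypotheses of Lemma 3 for every fixed $A$.

**Part (a).** Fix a token and drop its index. By the definitions and (8),
$$\theta+3\eta+\Psi=\iota+4\eta\varphi(1-\chi)-\eta-e\ \le\ \iota+4\eta\varphi(1-\chi).$$
If $\varphi(1-\chi)=0$, the right side is $\iota\le f$. Otherwise $y\le\ell$ and $\|x\|\ge L^{-3}>\rho$, so $\iota=0$. In that case (4) and the definitions of $N$ and $\eta$ give
$$f\ge2^{-m}\delta^{-J-2m}L^{-6m},\qquad 4\eta|\varphi|\le8\,\delta^{-J-2m}L^{-6m-1}.$$
This proves (a) for large $d$.

**Part (b).** Let $\lambda=3Ld^{\beta-\varepsilon-1}$. By (3), we have $M\le d$ and $K\lambda M\le d^{-3\varepsilon/4}L^{O(1)}\le1$. Since $2/t\le\varepsilon/8$, the bound in Lemma 3 is at most $d^{-\varepsilon/4}L^{O(1)}\le\eta$. So with probability at least $1-2/d$, both $\|\Pi\xi\|_\infty$ and $\|\Pi\zeta\|_\infty$ are at most $\eta$. Then $\|\Pi\Psi\|_\infty\le\eta+4\eta^2\le2\eta$.

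**The last claim.** Apply the same bound to $\xi$ with $\Pi=\mathbf 1\mathbf 1^\top/d$, whose diagonal entries are $1/d\le\lambda$. It gives $|\langle\xi\rangle|\le\eta$ with probability at least $1-1/d$. At every token, $\iota=\theta+\xi+4\eta\chi+e$. Averaging and using (8) gives $\langle\iota\rangle\le\langle\theta\rangle+6\eta$. ∎
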